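# STORED BITS AND TEACHER CALLS ALONG A RESIDUAL PATH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A residual stack or neural flow can be reproduced from a stored description, by calling its velocity field, or by a learned solver that does both. We determine the trade-off between these resources for time-Lipschitz fields of spatial regularity $s\in\{1,2\}$ in fixed dimension $d$. With $M\le\varepsilon^{-2/3}$ calls per input, reproducing the endpoint to accuracy $\varepsilon$ takes $\widetilde\Theta((\varepsilon\sqrt M)^{-d/s})$ stored bits. We also give the law for the whole path, sharp up to constants when $d\notin\{s,2s\}$ and up to logarithms otherwise. Without calls, path and endpoint are known to have the same storage power when $d\ge s$. Calls move this boundary to $d\ge2s$. At $M=\varepsilon^{-2/3}$ both tasks still need order $\varepsilon^{-2d/(3s)}$ bits, but a factor of order $\log^{1/3}(1/\varepsilon)$ more calls reduces the need to $\Theta(\log(1/\varepsilon))$. In particular, no learned solver with $o(M^{d/s})$ bits improves on the worst-case order $M^{-3/2}$ of randomized Runge–Kutta integration.

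## 1 INTRODUCTION

There are two familiar ways to reproduce what a deep residual teacher does to its input. Distillation stores a description of the transformation and discards the teacher. A numerical solver keeps the teacher, stores nothing about it, and calls its velocity field as needed. Learned solvers lie between the two. They make a few calls to a frozen field and combine the answers using fitted coefficients or a correction network (Poli et al., 2020; Shaul et al., 2024; Kim et al., 2026).

**What is known at the two extremes?** For time-Lipschitz fields of spatial regularity $s$, *Residual Layers and Flow Calls Along a Common Path* (Anonymous, 2027; see also Guo, 2027) determines the cost of discarding the teacher. The endpoint and the whole path need, respectively,

$$\widetilde\Theta(\varepsilon^{-d/s})\quad\text{and}\quad\widetilde\Theta\big(\varepsilon^{-\max\{d/s,(1+d/s)/2\}}\big)\quad\text{bits}.\tag{1}$$

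The calls counted there go to the stored student and bring no new information. At the other extreme, a solver that stores nothing needs order $\varepsilon^{-1}$ teacher calls. Randomization lowers this to order $\varepsilon^{-2/3}$ for a given input (Heinrich & Milla, 2008; Kruse & Wu, 2017; Bochacik et al., 2021).

This leaves a question about the region between them: *if the teacher can still be called $M$ times per input, how many bits about it must be stored?*

**Our answer.** We determine this number for endpoints and paths over the whole range of call budgets. Storage first follows a piecewise power law in $M$. Calls help the two tasks unequally, and for $d\le s$ the first $\varepsilon^{-1/2}$ calls do not lower the path power at all. The power law ends abruptly near $M=\varepsilon^{-2/3}$, where storage falls from polynomial to logarithmic.

The optimal path scheme stores the sampling error of a randomized solver as a function of time and input. The optimal endpoint scheme has a further difficulty. It must know the intermediate states well enough to place its calls, although for $d<2s$ it cannot afford to reproduce them. The lower bounds allow adaptive calls and arbitrary computation. Appendix E identifies the earlier techniques used in the proofs.

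## 2 A COMMON MODEL FOR COMPARING BITS AND CALLS

**Teachers.** We use the class of Anonymous (2027). Fix $d\ge1$ and $s\in\{1,2\}$, and put $p=d/s$ and $\Omega=[-1,1]^d$. A field $f:\mathbb R^d\times[0,1]\to\mathbb R^d$ belongs to $\mathcal F_{d,s}$ if each $f_t=f(\cdot,t)$ is supported in $\Omega$ and

$$\|f_t\|_\infty\le1,\qquad \mathrm{Lip}(f_t)\le1,\qquad\|f_t-f_u\|_\infty\le|t-u|.$$

For $s=2$ we also require $\mathrm{Lip}(Df_t)\le1$.

The depth $L$ is a power of two and $h=1/L$. Let $\underline t=h\lfloor t/h\rfloor$. The teacher's state and velocity from input $a\in\Omega$ are

$$X(t,a)=a+\int_0^tV(u,a)\,du,\qquad V(t,a)=f\big(X(\underline t,a),\underline t\big).\tag{2}$$

Thus $X(kh,\cdot)$ is the map computed by the first $k$ residual layers.

**Schemes.** A scheme with $B$ bits and $M$ calls consists of an encoder and a deterministic decoder, both fixed before $f$ is known. The encoder sees $f$ and writes a string in $\{0,1\}^B$. The decoder receives this string and an input $a$. It evaluates $f$ at no more than $M$ adaptively chosen points $(x,t)$ and returns its output. One string serves every input. Evaluations are exact, and other computation is free.

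**Two budgets.** Let $B_{\rm path}(\varepsilon,M)$ be the least $B$ for which some scheme outputs $X(\cdot,a)$ with uniform error at most $\varepsilon$, for all $f\in\mathcal F_{d,s}$ and $a\in\Omega$. Define $B_{\rm end}(\varepsilon,M)$ in the same way with output $X(1,a)$.

Positive constants $c,C$ depend only on $d$ and may change between occurrences. We take $\varepsilon$ sufficiently small and write $\lambda=\log(1/\varepsilon)$. A tilde on an order symbol hides powers of $\lambda$.

## 3 THE INFORMATION THAT CALLS LEAVE UNRESOLVED

Take $d=s=2$ as an example. By (1), the endpoint and the path both have storage power $1$ when the teacher is discarded. With $\varepsilon^{-1/2}$ calls, we find that the endpoint power falls to $3/4$ while the path power remains $1$. With $\varepsilon^{-2/3}$ calls, the powers meet again at $2/3$.

To state the general law, define for $1\le M\le\varepsilon^{-2/3}$

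$$\Psi(\varepsilon,M)=\max_{\varepsilon\sqrt M\le\delta\le\min\{\sqrt\varepsilon,\,1/M\}}\ \delta^{-p}\min\Big\{\frac\delta\varepsilon,\frac{\delta^2}{\varepsilon^2M}\Big\}.\tag{3}$$

The two terms in the inner minimum cross at $\delta=\varepsilon M$, which gives the following values.

| $\Psi(\varepsilon,M)$ | $M\le\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}\le M\le\varepsilon^{-2/3}$ |
|---|---|---|
| $d\le s$ | $\varepsilon^{-(1+p)/2}$ | $\varepsilon^{-2}M^{p-3}$ |
| $s\le d\le2s$ | $\varepsilon^{-p}M^{1-p}$ | $\varepsilon^{-2}M^{p-3}$ |
| $d\ge2s$ | $\varepsilon^{-p}M^{-p/2}$ | $\varepsilon^{-p}M^{-p/2}$ |

**Theorem 1** (Exchange of bits for calls). *For every dyadic $L\ge1/\varepsilon$ and every $1\le M\le\varepsilon^{-2/3}$,*

$$c\,\Psi(\varepsilon,M)\le B_{\rm path}(\varepsilon,M)\le C\lambda^C\,\Psi(\varepsilon,M),\tag{4}$$

$$c\,(\varepsilon\sqrt M)^{-p}\le B_{\rm end}(\varepsilon,M)\le C\lambda^C(\varepsilon\sqrt M)^{-p}.\tag{5}$$

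*The factor $\lambda^C$ can be omitted from (4) if $d\notin\{s,2s\}$, and from (5) if $d>2s$.*

The case $M=1$ has the powers in (1). Polynomially many calls change the comparison between the tasks.

**Corollary 1** (Path and endpoint with teacher access). *Fix $0<\mu<2/3$ and let $M=\lfloor\varepsilon^{-\mu}\rfloor$. In the setting of Theorem 1, the two budgets have the same leading power if and only if $d\ge2s$.*

**Why the maximum has this form.** The domain holds about $\delta^{-p}$ cells that can carry independent velocities of size $\delta$. Divide time into $k$ intervals. The displacement during one interval can be of order $\delta/k$, and sampling it with $M/k$ calls leaves an error of order $\delta/\sqrt{kM}$. If both quantities exceed $\varepsilon$, the interval needs stored information. This bounds $k$ by the inner minimum in (3).

The velocity can reverse about $1/\delta$ times, and this number must exceed both $M$ and $k$. Together with $k\ge1$, these conditions give the range of $\delta$. Appendix C turns this count into a lower bound.

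### 3.1 From a power law to logarithmic storage

At $M=\varepsilon^{-2/3}$, the range in (3) shrinks to one point, where the value is still $\varepsilon^{-2p/3}$. Beyond this budget the range is empty. The next theorem describes the transition.

**Theorem 2** (Collapse of storage). *Let $L\ge1/\varepsilon$ be dyadic. For $\varepsilon^{-2/3}\le M\le c/\varepsilon$,*

$$c\big(M^pe^{-C\varepsilon^2M^3}+\lambda\big)\le B_{\rm end}(\varepsilon,M)\le B_{\rm path}(\varepsilon,M)\le C\big(M^pe^{-c\varepsilon^2M^3}+\lambda\big).\tag{6}$$

*For $M\ge C/\varepsilon$, both budgets are zero.*

Storage is therefore polynomial in $1/\varepsilon$ up to $c\,\varepsilon^{-2/3}\lambda^{1/3}$ calls, and at most logarithmic from $C\varepsilon^{-2/3}\lambda^{1/3}$ calls onward. Solving (6) for the error gives the value of a small learned component.

**Corollary 2** (Best accuracy of a small learned solver). *Let $M$ be large and $L\ge M^2$ be dyadic. For either task, the infimal worst-case error with $B$ bits and $M$ calls satisfies*

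$$E(B,M)\asymp\begin{cases}M^{-1},&0\le B\le c\log M,\\[2pt] M^{-3/2}\sqrt{\log(M^p/B)},&C\log M\le B\le cM^p.\end{cases}$$

## 4 WHAT SHOULD THE SOLVER STORE?

Let $N\le L$ be dyadic, and put $\tau=1/N$ and $t_n=n\tau$. A *schedule* chooses one teacher grid time $\theta_n\in[t_n,t_{n+1})$ for each $0\le n<N$. Set $\bar V(t,a)=V(\theta_n,a)$ on that interval. The *sampling defect* is

$$D(t,a)=\int_0^t\big(V(u,a)-\bar V(u,a)\big)\,du.\tag{7}$$

Then $X=a+\int\bar V+D$. We obtain the integral from calls and $D$ from storage.

Calling the teacher at time $\theta_n$ requires a prediction of the state there. An Euler prediction from $t_n$ misses by

$$P_n(a)=\int_{t_n}^{\theta_n}\big(V(u,a)-V(t_n,a)\big)\,du.$$

Given stored approximations $\widetilde D$ and $\widetilde P_n$, the decoder computes

$$\begin{aligned}v_n&=f\Big(Y(t_n)+(\theta_n-t_n)f\big(Y(t_n),t_n\big)+\widetilde P_n(a),\ \theta_n\Big),\\ Y(t)&=a+\int_0^t\bar v(u)\,du+\widetilde D(t,a),\end{aligned}\tag{8}$$

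where $\bar v=v_n$ on $[t_n,t_{n+1})$. With a random schedule and no corrections, this is the randomized two-stage method of Kruse & Wu (2017).

**Proposition 1** (A corrected two-stage solver). *For every dyadic $N\le L$, rule (8) gives path schemes with error $C\varepsilon$, $2N$ calls, and the following storage.*

*(a) If $N\le\varepsilon^{-2/3}$, then $C\Psi(\varepsilon,N)$ bits suffice, with an extra factor $\lambda^C$ when $p\in\{1,2\}$.*

*(b) Fix $K_0>0$. If $\varepsilon^2N^3\ge K_0$, then $C_{K_0}(N^pe^{-c\varepsilon^2N^3}+\lambda)$ bits suffice for small $\varepsilon$. The error constant does not depend on $K_0$.*

A random schedule causes cancellation in $D$ over long intervals, so $D$ can have a shorter description than $X$. The encoder selects a suitable schedule from a public list. The resulting decoder is deterministic and accurate for every input.

## 5 WHAT THE TRADE-OFF TELLS US ABOUT LEARNED SOLVERS

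Fix $0<\gamma<p$. By Corollary 2, raising storage from $C\log M$ to $M^{p-\gamma}$ bits improves the optimal error by at most a constant factor. This covers any solver with $O(M^2)$ fitted coefficients of polylogarithmic precision when $d>2s$, however the coefficients are used. With $O(M)$ coefficients, it covers $d>s$. The error falls below order $M^{-3/2}$ only when storage exceeds order $M^{d/s}$, the number of cells in which the field can reverse between calls.

These conclusions concern uniform error, worst-case fields and fixed dimension. We count bits and teacher calls, and make no claim about the cost of finding the code. The decoder in (8) retains its input, as hypersolvers do. We do not compile it into a network that sees only the current state and time. The logarithmic factors remaining in Theorem 1 are not determined.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

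## REFERENCES

Anonymous. Residual layers and flow calls along a common path. ICLR submission, 2027.

R. Ben Basat, S. Jo, S. R. Satti, and S. Ugare. Approximate query processing over static sets and sliding windows. arXiv:1809.05419, 2018.

T. Bochacik, M. Goćwin, P. M. Morkisz, and P. Przybyłowicz. Randomized Runge–Kutta method: stability and convergence under inexact information. *Journal of Complexity*, 2021.

H.-J. Bungartz and M. Griebel. Sparse grids. *Acta Numerica*, 2004.

T. Daun and S. Heinrich. Complexity of parametric initial value problems in Banach spaces. *Journal of Complexity*, 2014.

D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

A. Gál and P. B. Miltersen. The cell probe complexity of succinct data structures. *Theoretical Computer Science*, 2007.

S. Garg, S. He, Y. Li, P. A. Papakonstantinou, and X. Yang. Systematic data structure lower bounds via the query-with-sketch model. arXiv:2609.18024, 2026.

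A. Golynski. Optimal lower bounds for rank and select indexes. *Theoretical Computer Science*, 2007.

B. Guo. Transformation paths in residual networks and neural flows. arXiv:2612.41614, 2027.

S. Heinrich and B. Milla. The randomized complexity of initial value problems. *Journal of Complexity*, 2008.

S. Heinrich, E. Novak, and H. Pfeiffer. How many random bits do we need for Monte Carlo integration? In *Monte Carlo and Quasi-Monte Carlo Methods 2002*, 2004.

S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *Journal of Complexity*, 1999.

S. Kim, S. Lee, V. Singh, and H. J. Kim. Learning to solve generative ODEs beyond the linear span. arXiv:2606.08672, 2026.

A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 1959.

R. Kruse and Y. Wu. Error analysis of randomized Runge–Kutta methods for differential equations with time-irregular coefficients. arXiv:1701.03444, 2017.

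H. Luschgy and G. Pagès. Functional quantization of Gaussian processes. *Journal of Functional Analysis*, 2002.

I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.

N. Nisan, S. Rudich, and M. Saks. Products and help bits in decision trees. *SIAM Journal on Computing*, 1999.

M. Poli, S. Massaroli, A. Yamashita, H. Asama, and J. Park. Hypersolvers: Toward fast continuous-depth models. In *NeurIPS*, 2020.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

N. Shaul et al. Bespoke non-stationary solvers for fast sampling of diffusion and flow models. In *ICML*, 2024.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A PROOF OF THE PATH CONSTRUCTION

We prove Proposition 1. Unmarked function norms are uniform norms, and $\|\cdot\|_{(s)}$ is the $C^{s-1,1}(\Omega)$ norm.

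### A.1 Regularity and standard tools

The Euler recurrence gives $\mathrm{Lip}(X(t,\cdot))\le e$. For $s=2$, the Lipschitz constant $J_k$ of the Jacobian of $X(kh,\cdot)$ satisfies $J_0=0$ and $J_{k+1}\le(1+h)J_k+he^2$. States move with speed at most one. Hence

$$\|V(t,\cdot)\|_{(s)}\le C,\qquad |V(t,a)-V(u,a)|\le2|\underline t-\underline u|.\tag{9}$$

Discrete Gronwall also gives $\|V^f-V^{f'}\|\le e\|f-f'\|$ for two fields, and shows that $X$ is within $C/L$ of the exact flow.

Let $I_\ell$ be multilinear interpolation on the grid of spacing $2^{-\ell}$ in $\Omega$. It has operator norm one, and Taylor's formula gives

$$\|G-I_\ell G\|\le C2^{-s\ell}\|G\|_{(s)}.\tag{10}$$

Besides Hoeffding's inequality, we use two published results.

- *Kolmogorov & Tikhomirov (1959).* For $0<\eta\le1$, a fixed $C^{s-1,1}$ ball on a $k$-dimensional box has a uniform $\eta$-net of size $\exp(O(\eta^{-k/s}))$.
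- *Freedman (1975).* Suppose a real martingale starts at zero, has increments bounded by $\beta$, and has conditional variances summing to at most $v$. Its absolute value ever reaches $y$ with probability at most $2\exp(-y^2/(2v+2\beta y))$.

### A.2 Executing a stored defect

**Lemma 1** (Execution). *Given a schedule and a function $\widetilde D$ with $\|D-\widetilde D\|\le C\varepsilon$, rule (8) achieves path error $C'\varepsilon$. It needs no further bits if $N\ge\varepsilon^{-1/2}$, and at most $C\Psi(\varepsilon,N)$ further bits otherwise.*

*Proof.* By (9), $\|P_n\|\le\tau^2$ and $\|P_n\|_{(s)}\le C\tau$. If $\tau^2\le\varepsilon$, take $\widetilde P_n=0$. Otherwise store each $P_n$ to accuracy $\varepsilon$. This takes $CN(\varepsilon N)^{-p}$ bits in total, which is at most $C\Psi(\varepsilon,N)$ by the choice $\delta=\varepsilon N$ in (3).

Fix $a$ and put $e_n=|Y(t_n)-X(t_n)|$. Since

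$$X(\theta_n)=X(t_n)+(\theta_n-t_n)f(X(t_n),t_n)+P_n,$$

we have $|v_n-V(\theta_n)|\le2e_n+\varepsilon$. Also $e_0\le C\varepsilon$. For $t\le t_{n+1}$, equations (7) and (8) give

$$|Y(t)-X(t)|\le C\varepsilon+\tau\sum_{i\le n}(2e_i+\varepsilon).$$

Discrete Gronwall completes the proof. □

### A.3 The defect at each scale

Choose the $\theta_n$ independently and uniformly among their allowed grid times. Let $\ell_0$ be the largest integer with $2^{-s\ell_0}\ge\tau$. Set $A_{\ell_0}=I_{\ell_0}$, and $A_\ell=I_\ell-I_{\ell-1}$ for $\ell>\ell_0$.

In time, let $S_0$ be linear interpolation at $0$ and $1$. For $j\ge1$, let $S_j$ be interpolation at spacing $2^{-j}$ minus interpolation at spacing $2^{1-j}$. Then

$$D=\sum_{j\ge0}\sum_{\ell\ge\ell_0}S_jA_\ell D.$$

The series converges uniformly by (10), since terms with $2^{-j}<h$ vanish. For the block $(j,\ell)$ write $\sigma=2^{-j}$ and $\delta=2^{-s\ell}$. This block is the multilinear interpolant, in time and space, of at most $C\sigma^{-1}\delta^{-p}$ scalar nodal values.

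**Lemma 2** (Block sizes). *Each such value $\xi$ satisfies $\mathbb P(|\xi|\ge yb)\le2e^{-cy^2}$ for all $y>0$, where*

$$b=\min\{\sigma,\sqrt{\sigma\tau}\}\,\min\{\delta,\sigma,\tau\}.\tag{11}$$

*Proof.* A value that is not identically zero has the form $\xi=\int\chi\,(G-\bar G)\,dt$. Here $G(t)$ is one coordinate of $A_\ell V(t,\cdot)$ at a node, and $\bar G=G(\theta_n)$ on step $n$. For $j=0$, $\chi=1$. For $j\ge1$, $\chi$ equals $1/2$ and $-1/2$ on the two halves of a dyadic interval of length $2\sigma$, and vanishes elsewhere.

On a half-open dyadic interval of length $r\le\tau$, the oscillation of $G$ is at most $C\min\{\delta,r\}$. The bound $Cr$ follows from (9). The bound $C\delta$ follows from (10) when $\ell>\ell_0$, and from $r\le\tau\le\delta$ when $\ell=\ell_0$.

If $\sigma<\tau$, then $\bar G$ is constant on the support of $\chi$, and $\int\chi=0$. Thus $|\xi|\le C\sigma\min\{\delta,\sigma\}=Cb$.

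If $\sigma\ge\tau$, then $\chi$ is constant on each step. The variables $\int_{t_n}^{t_{n+1}}G\,dt-\tau G(\theta_n)$ are independent, centered, and bounded by $C\tau\min\{\delta,\tau\}$. At most $2\sigma/\tau$ of them contribute to $\xi$, so Hoeffding's inequality gives the claim. □

### A.4 Encoding the blocks and the schedule

Put $g(x)=e^{-c'x^2}\log(2+1/x)$, with $c'>0$ sufficiently small. This function is decreasing, and $g(x)\le C_qx^{-q}$ for every fixed $q>0$.

**Lemma 3** (Coding). *Let $Z=D$, or let $Z=(1-I_{\ell_1})D$ for some $\ell_1\ge\ell_0$. Assign to each block of $Z$ a tolerance $\eta>0$, independent of $f$, with $\sum\eta\le C\varepsilon$. Put*

$$\Lambda=\sum_{\text{blocks of }Z}\sigma^{-1}\delta^{-p}\,g(\eta/b).\tag{12}$$

*For every $f$, $C(\Lambda+\lambda)$ bits suffice to specify a schedule and a function within $C'\varepsilon$ of the corresponding $Z$.*

*Proof.* Round each $\xi/\eta$ to a nearest integer $z$. Replacing $\xi$ by $\eta z$ changes $Z$ by at most $C\sum\eta$. With $x=\eta/b$, Lemma 2 gives

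$$\mathbb E|z|\le2\sum_{k\ge1}e^{-c(k-1/2)^2x^2}.$$

This is at most $C/x$ for $x\le1$, and at most $Ce^{-cx^2}$ for $x\ge1$. Put $\gamma=\max\{x,x^2\}$ and give the integer $z$ the probability weight $\pi(z)=\tanh(\gamma/2)e^{-\gamma|z|}$. Then

$$\mathbb E\log\frac1{\pi(z)}=\gamma\,\mathbb E|z|+\log\coth(\gamma/2)\le Cg(x).$$

Sum over all nodal values and apply Markov's inequality. With probability at least $1/2$, the whole integer array has product weight at least $e^{-C\Lambda}$. This step needs no independence between nodal values.

At most $e^{C\Lambda}$ arrays have such a weight, because the weights are atoms of a product probability measure. Each has finitely many nonzero entries, because $\pi(z)\le1/2$ for $z\ne0$. These arrays form a codebook that does not depend on $f$.

It remains to encode a successful schedule. The fields are uniformly Lipschitz in $d+1$ variables, so $\mathcal F_{d,s}$ contains an $\varepsilon$-net with fewer than $2^Q$ elements, where $Q\le C\varepsilon^{-d-1}$. Draw $Q$ independent schedules. For a given net element, all of them fail with probability at most $2^{-Q}$. Some list of $Q$ schedules therefore serves every net element. Make this list public.

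For every fixed schedule, $\|Z^f-Z^{f'}\|\le C\|f-f'\|$. The encoder can thus use the schedule and codeword of a net element near $f$. Their indices take $C(\lambda+\Lambda)$ bits. □

### A.5 Allocating the tolerances

**Proof of Proposition 1(a).** Choose $(\sigma_*,\delta_*)$ from the table below. Write $\sigma=\sigma_*2^{-u}$ and $\delta=\delta_*2^{-v}$, so that $(u,v)$ ranges over part of a translate of $\mathbb Z\times s\mathbb Z$.

| Case | $(\sigma_*,\delta_*)$ | $w_1$ | $w_2$ | $(\alpha_1,\alpha_2)$ |
|---|---|---|---|---|
| $p\le1$, $N\le\varepsilon^{-1/2}$ | $(\sqrt\varepsilon,\sqrt\varepsilon)$ | $u+v$ | $2u$ | $(p,\frac{1-p}2)$ |
| $1<p<2$, $N\le\varepsilon^{-1/2}$ | $(\tau,\varepsilon N)$ | $u+v$ | $\frac u2+v$ | $(2-p,2p-2)$ |
| $p<2$, $N>\varepsilon^{-1/2}$ | $(\varepsilon^2N^3,\tau)$ | $\frac u2+v$ | $\frac u2$ | $(p,2-p)$ |
| $p\ge2$ | $(1,\varepsilon\sqrt N)$ | $\frac u2+v$ | $v$ | $(2,p-2)$ |

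Write $\Psi=\Psi(\varepsilon,N)$. In each row, substitution gives

$$\sigma^{-1}\delta^{-p}=\Psi\,2^{\alpha_1w_1+\alpha_2w_2},\qquad b\le\varepsilon\,2^{-\max\{w_1,w_2\}}.\tag{13}$$

The second relation uses the four bounds $\sigma\delta$, $\sigma^2$, $\sqrt{\sigma\tau}\,\delta$ and $\sqrt{\sigma\tau}\,\tau$ on $b$ from (11). In the last row it also uses $u\ge0$.

Put

$$w=\max\{w_1,w_2,0\},\quad r=|w_1|+|w_2|,\quad q=2(\alpha_1+\alpha_2),\quad\alpha=\min\{\alpha_1,\alpha_2\}.$$

Since $w_i\le2w-|w_i|$, we obtain

$$\sigma^{-1}\delta^{-p}\le\Psi\,2^{qw-\alpha r}.\tag{14}$$

Suppose $p\notin\{1,2\}$, so that $\alpha>0$. Take $\eta=\varepsilon2^{-\alpha r/(2q)}$. If $w>0$, then (13) gives $g(\eta/b)\le C2^{-qw+\alpha r/2}$. If $w=0$, then $\eta/b\ge2^{-Cr}$, so $g(\eta/b)\le C(1+r)$. In both cases the block contributes at most $C\Psi2^{-\alpha r/2}$ to (12). The forms $w_1,w_2$ are linearly independent, so $r\asymp|u|+|v|$. Summing gives $\sum\eta\le C\varepsilon$ and $\Lambda\le C\Psi$.

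If $p\in\{1,2\}$, put $m=1+j+\ell$ and take $\eta=\varepsilon m^{-3}$. Again $\sum\eta\le C\varepsilon$. By (13) and (14), a block with $w>0$ contributes at most $C\Psi m^{3q}$. A block with $w=0$ contributes at most $C\Psi\log(2+m^3/\varepsilon)$, since $b\le1$. Blocks with $m\le C\lambda$ therefore contribute at most $C\lambda^C\Psi$ in total. For larger $m$, the bound $b\le\sigma\delta\le2^{1-m}$ gives $\eta/b\ge2^{m/2}$. Since $\sigma^{-1}\delta^{-p}\le2^{dm}$, these blocks contribute $O(1)$.

Apply Lemmas 3 and 1. The term $\lambda$ is absorbed because $\Psi\ge\varepsilon^{-2p/3}$. □

**Proof of Proposition 1(b).** Put $K=\varepsilon^2N^3$ and $m=j+\ell-\ell_0$. Since $\tau\le2^{-s\ell_0}<4\tau$,

$$b\le\sqrt{\sigma\tau}\,\delta\le4N^{-3/2}2^{-m/2},\qquad\sigma^{-1}\delta^{-p}\le N^p2^{dm}.$$

Take $\eta=\varepsilon2^{-m/4}$. Then $\sum\eta\le C\varepsilon$ and

$$\Lambda\le N^p\sum_{m\ge0}(m+1)2^{dm}g\big(\tfrac14\sqrt K\,2^{m/4}\big)\le C_{K_0}N^pe^{-cK}.\tag{15}$$

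Apply Lemmas 3 and 1. The latter needs no further bits, since $N\ge\varepsilon^{-1/2}$ for small $\varepsilon$. □

## B REACHING THE ENDPOINT WITH LESS STORAGE

**Proposition 2** (Endpoint scheme). *For dyadic $N\le\min\{L,\varepsilon^{-2/3}\}$, there is an endpoint scheme with error $C\lambda^{3/2}\varepsilon$, at most $CN$ calls, and at most $C\lambda^C(\varepsilon\sqrt N)^{-p}$ bits.*

For $p\ge2$ this follows from Proposition 1(a). The remaining cases are $s=2$ with $d\le3$, and $d=s=1$.

### B.1 A Lipschitz Jacobian allows a coarse path

Let $s=2$ and $d\le3$. Choose $\rho=2^{-\ell_1}$ with $\rho^2\le\varepsilon\sqrt N<4\rho^2$. Since $\varepsilon\sqrt N\le\tau$, we have $\ell_1\ge\ell_0$. Put $I=I_{\ell_1}$ and $\varepsilon'=\varepsilon/\rho$. Then

$$\rho\le\varepsilon'\sqrt N<4\rho,\qquad\varepsilon\le\varepsilon'\le2\sqrt\varepsilon.\tag{16}$$

**Storage.** We store three objects, each with at most $C\lambda^C\rho^{-d}$ bits. This is the required order.

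The first is $X(1,\cdot)$ at the nodes of $I$, to accuracy $\varepsilon$. It takes $C\lambda\rho^{-d}$ bits.

The second is a schedule $(\theta_n)$ and an approximation $\widetilde Z$ of $Z=(1-I)D$ to accuracy $C\varepsilon$. With $m=j+\ell-\ell_1$, the blocks of $Z$ satisfy $b\le\varepsilon2^{-m/2}$ and $\sigma^{-1}\delta^{-p}\le\rho^{-d}2^{dm}$. As in (15), the tolerances $\eta=\varepsilon2^{-m/4}$ give $\Lambda\le C\rho^{-d}$ in Lemma 3.

The third is the path code of Proposition 1 at accuracy $C\varepsilon'$, with $2N$ calls and its own schedule. If $N>\varepsilon'^{-2/3}$, then part (b) and (16) bound its length by

$$C\big(N^pe^{-c(\rho N)^2}+\lambda\big)\le C(\rho^{-p}+\lambda).$$

Otherwise part (a) applies, and we claim $\Psi(\varepsilon',N)\le\rho^{-d}$. Every admissible $\delta$ in (3) is at most $1/N$. For $d=1$, the maximized expression is at most $\sqrt\delta/\varepsilon'\le1/(\varepsilon'\sqrt N)\le\rho^{-1}$. For $d\in\{2,3\}$, it is at most $\delta^{2-p}/(\varepsilon'^2N)\le\rho^{-2}$. This proves the claim.

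**Execution.** Let $a_k$ be the corners of a grid cell containing $a$, with multilinear weights $\omega_k$. Run the coarse path scheme from each corner, obtaining paths $z_k(t)$. We then track the interpolation remainder

$$R(t)=X(t,a)-\sum_k\omega_kX(t,a_k).$$

We have $R(0)=0$, and $|R'|\le C\rho^2$ almost everywhere by (10). Define

$$H_t(z,r)=f\Big(\sum_k\omega_kz_k+r,\ t\Big)-\sum_k\omega_kf(z_k,t).$$

Write $x(t)=(X(t,a_k))_k$. Applying $1-I$ to (7) gives the first identity below, and the decoder computes the second:

$$R(t_n)=\tau\sum_{i<n}H_{\theta_i}\big(x(\theta_i),R(\theta_i)\big)+Z(t_n,a),$$

$$r_n=\tau\sum_{i<n}H_{\theta_i}\big(z(\theta_i),r_i\big)+\widetilde Z(t_n,a).$$

Every configuration on the segment from $x(t)$ to $z(t)$ has diameter at most $C(\rho+\varepsilon')\le C\rho$. On this segment, with $r=R(t)$,

$$\|\partial_{z_k}H_t\|=\omega_k\Big\|Df_t\Big(\sum_l\omega_lz_l+r\Big)-Df_t(z_k)\Big\|\le C\omega_k\rho.$$

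Replacing the true corner paths by the coarse ones thus changes $H_t$ by at most $C\rho\varepsilon'=C\varepsilon$. Moreover, $H_t$ is $1$-Lipschitz in $r$, and $|R(\theta_i)-R(t_i)|\le C\tau\rho^2\le C\varepsilon$. Hence

$$|r_n-R(t_n)|\le C\varepsilon+\tau\sum_{i<n}|r_i-R(t_i)|.$$

Gronwall gives $|r_N-R(1)|\le C\varepsilon$. Adding the interpolated stored endpoints recovers $X(1,a)$ within $C\varepsilon$. The scheme makes $(3\cdot2^d+1)N$ calls. □

### B.2 A Lipschitz field needs occasional accurate states

Let $d=s=1$. The cancellation used above is unavailable. We instead store accurate state information at a random selection of times and reweight the calls made there.

If $L>2/\varepsilon$, replace it by a dyadic depth in $(1/\varepsilon,2/\varepsilon]$. This changes $X$ by at most $C\varepsilon$. A schedule can then be written with $CN\lambda$ bits, which is affordable because $N\le(\varepsilon\sqrt N)^{-1}$. The decoder first rounds its input to a fixed $\varepsilon$-net of $\Omega$, at a further error of $C\varepsilon$.

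Write $N=2^m$. For $0\le j\le m$, let $\Pi_j$ be linear interpolation at a dyadic spacing $\rho_j$, and define $\varepsilon_j$, by

$$\tfrac12\varepsilon N^{3/2}2^{-j}<\rho_j\le\varepsilon N^{3/2}2^{-j}\le1,\qquad\varepsilon_j=\varepsilon\sqrt{N2^{-j}}\ge\varepsilon.$$

Let $\widetilde\Pi_j$ be the same operation with nodal values rounded to multiples of $\varepsilon$. Abbreviate $D_n=D(t_n,\cdot)$.

**A hierarchy of state corrections.** There is a schedule for which

$$\|(1-\Pi_j)(D_n-D_{n'})\|\le C\sqrt\lambda\,\varepsilon_j\qquad\text{whenever }0\le n-n'\le2^j.\tag{17}$$

Indeed, at a fixed input this expression is a sum of at most $2^j$ independent centered terms bounded by $C\tau\rho_j$, and $2^{j/2}\tau\rho_j\le\varepsilon_j$. Apply Hoeffding's inequality and a union bound over $j,n,n'$ and the net. The functions are $C$-Lipschitz, so the bound extends to $\Omega$. Fix this schedule.

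Set $\widetilde D_0=0$. For $1\le n\le N$, let $2^j$ be the largest power of two dividing $n$, and set

$$\widetilde D_n=\widetilde D_{n-2^j}+\widetilde\Pi_j(D_n-D_{n-2^j}).$$

Whenever $2^j$ divides $n$, unrolling this recursion uses each level $l\ge j$ at most once and no lower level. The $\varepsilon_l$ decrease geometrically, so (17) gives $\|D_n-\widetilde D_n\|\le C\sqrt\lambda\,\varepsilon_j$.

Put $W_n=a+\tau\sum_{i<n}V(\theta_i,a)$. Then $X(1)=W_N+D_N$ and $X(\theta_n)=W_n+R_n$, where

$$R_n=D_n+\int_{t_n}^{\theta_n}V(u,\cdot)\,du.$$

For $n'=2^j\lfloor n/2^j\rfloor$, define $R_n^j=\widetilde D_{n'}+\widetilde\Pi_j(R_n-D_{n'})$. Applying $1-\Pi_j$ to the integral leaves at most $C\tau\rho_j\le C\varepsilon_j$. Together with (17) and the bound on $D_{n'}-\widetilde D_{n'}$, this gives

$$\|R_n-R_n^j\|\le C\sqrt\lambda\,\varepsilon_j.\tag{18}$$

**Execution.** Draw independent levels $J_n$ with $\mathbb P(J_n=j)=2^{-j}$ for $1\le j\le m$, and with the remaining mass at $0$. Starting from $Y_0=a$, set

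$$F_n^j=f\big(Y_n+R_n^j(a),\theta_n\big),\qquad Y_{n+1}=Y_n+\tau\Big[F_n^0+2^{J_n}\big(F_n^{J_n}-F_n^{J_n-1}\big)\Big].$$

The second term in the bracket is omitted when $J_n=0$. Each step uses at most three calls.

Given the past, the bracket has mean $F_n^m$. By (18),

$$|F_n^j-F_n^{j-1}|\le C\sqrt\lambda\,\varepsilon_j,\qquad|F_n^m-V(\theta_n,a)|\le|Y_n-W_n|+C\sqrt\lambda\,\varepsilon.$$

Since $\tau2^j\varepsilon_j\le\varepsilon$, the martingale differences $Y_{n+1}-Y_n-\tau F_n^m$ are bounded by $C\sqrt\lambda\,\varepsilon$. Their conditional variances sum to at most

$$CN\tau^2\lambda\sum_{j=1}^m2^j\varepsilon_j^2\le C\lambda^2\varepsilon^2.$$

By Freedman's inequality and a union bound over the net, with probability at least $3/4$ all their partial sums, for all net inputs, are at most $C\lambda^{3/2}\varepsilon$ in absolute value. Gronwall then gives $|Y_N-W_N|\le C\lambda^{3/2}\varepsilon$. The decoder outputs $Y_N+\widetilde D_N(a)$.

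**Storage.** We store the schedule, the levels $J_n$, and the interpolants defining $\widetilde D$. We also store the interpolant in $R_n^j$ for each nonnegative $j\in\{0,J_n-1,J_n\}$. The expected number of stored interpolants at level $j$ is at most $CN2^{-j}$. Each takes $C\lambda/\rho_j$ bits. The expected total is therefore at most $C\lambda^2/(\varepsilon\sqrt N)$.

By Markov's inequality, the total is within four times this bound with probability at least $3/4$. The encoder chooses levels for which both the storage bound and the error bound hold. This completes the proof of Proposition 2. □

## C LOWER BOUNDS AGAINST ADAPTIVE CALLS

### C.1 A family of pulses

Fix a smooth $\phi:\mathbb R^d\to[0,1]$, supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. Let $\psi$ be the symmetric tent of height one supported on $[0,1]$.

Take $0<\delta\le1$ and a dyadic integer $T$ with

$$4M\le T\le L/2,\qquad\delta T\le8.\tag{19}$$

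Put $\rho=\delta^{1/s}$. The cube $\Omega$ contains $n\ge c\delta^{-p}$ disjoint open cubes of side $2\rho$, with centers $a_i$. For $z\in\{-1,0,1\}^{n\times T}$, define

$$f_z(x,t)=\alpha\delta\sum_{i=1}^n\sum_{j=0}^{T-1}z_{ij}\,\phi\Big(\frac{x-a_i}\rho\Big)\psi(Tt-j)\,e_1.\tag{20}$$

Spatial derivatives of order at most $s$ are bounded by $C\alpha$, and the time-Lipschitz constant is at most $16\alpha$. Thus $f_z\in\mathcal F_{d,s}$ for a small fixed $\alpha>0$.

The trajectory from $a_i$ travels at most $\alpha\delta\le\rho/2$, so it stays where its bump equals one. Each pulse spans an even number of layers, and its Euler sum equals its integral. Pulse $(i,j)$ therefore moves this trajectory by exactly $z_{ij}\alpha\delta/(2T)$ in direction $e_1$. A call at any given point depends on at most one entry of $z$.

### C.2 Many unresolved sums

**Lemma 4** (Storage for unresolved sums). *Assume (19). Let $k\le T$ be a dyadic integer with $\varepsilon k\le c_0\delta$, where $c_0=\alpha/32$. Then*

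$$B_{\rm path}(\varepsilon,M)\ge c\,k\delta^{-p}\exp(-C\varepsilon^2kT/\delta^2).$$

*For $k=1$, the same bound holds for $B_{\rm end}$.*

*Proof.* A sum $S_r$ of $r$ independent uniform signs satisfies

$$\mathbb P(S_r>\Delta)\ge ce^{-C\Delta^2/r},\qquad0\le\Delta\le r/4.\tag{21}$$

Indeed, Stirling's formula gives $\mathbb P(S_r=y)\ge cr^{-1/2}e^{-y^2/r}$ at each attainable $y$. For $r\ge4$, sum over $\Delta<y\le\Delta+\sqrt r$. For $r\le3$, use the event $S_r=r$. By symmetry, (21) also bounds $\mathbb P(|S_r-x|>\Delta)$ from below for every real $x$.

Split each row of $z$ into $k$ consecutive groups of $R=T/k$ entries. An $\varepsilon$-accurate path from $a_i$ estimates every group sum in row $i$ to within

$$\Delta=\frac{4\varepsilon T}{\alpha\delta}\le\frac R8.$$

For $k=1$, an accurate endpoint does so as well.

Choose $z$ uniformly from $\{-1,1\}^{n\times T}$. Fix a string independently of $z$, and run the decoder with that string on all $n$ centers. At each call reveal the one entry, if any, on which the answer depends. Given the full transcript, all outputs are fixed and the unrevealed signs remain independent and uniform.

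At most $nM\le nT/4$ signs are revealed. Hence at least $nk/2$ groups retain at least $R/2$ unrevealed signs. By (21), their estimates fail independently, each with conditional probability at least $\pi=ce^{-C\Delta^2/R}$. The fixed string therefore succeeds at every center with probability at most $e^{-\pi nk/2}$.

For every $z$ some string must succeed, so $2^Be^{-\pi nk/2}\ge1$. Substituting $\Delta$ and $R$ proves the lemma. □

### C.3 The logarithmic remainder

**Lemma 5** (Logarithmic storage is necessary). *If $L\ge1/\varepsilon$ and $1\le M\le c/\varepsilon$, then $B_{\rm end}(\varepsilon,M)\ge c\lambda$.*

*Proof.* Use (20) with $\delta=8\varepsilon/\alpha$ and dyadic $T\in[4M,8M)$. Condition (19) holds for small $c$, and $n\ge c\varepsilon^{-p}$. Suppose that a scheme has $4^B\le n/2$.

Assign to each string an independent uniformly chosen cube. Run the decoder with that string from the cube's center, answering every call with zero. The expected total number of calls that land in a cube assigned to another string is at most $4^BM/n\le M/2$. Two strings receive the same cube with probability at most $4^B/(2n)\le1/4$. By Markov's inequality, some assignment has distinct cubes and at most $M$ such calls in total.

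Under this assignment, each assigned cube receives at most $2M\le T/2$ calls from all the runs together. Set $z_{ij}=0$ on every queried pulse and in every unassigned cube. In each assigned cube, give the remaining pulses a common sign. All the runs still receive only zeros.

The two choices of sign move the cube's center by at least $\alpha\delta/4=2\varepsilon$ in opposite directions. Choose the sign whose endpoint is farther from the output of that cube's string. On the resulting field, every string fails at its assigned center. This contradiction gives $4^B>n/2$. □

## D PROOFS OF THE THEOREMS AND COROLLARIES

**Theorem 1, lower bounds.** The budgets are nonincreasing in $M$. We may thus assume $M\ge c_0^{-2}$, at the cost of a constant factor. For $\delta$ in the range of (3), let $k$ be the largest power of two with

$$k\le\min\{c_0\delta/\varepsilon,\ \delta^2/(\varepsilon^2M)\}.$$

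Both entries are at least one. Let $T$ be the smallest power of two with $T\ge\max\{4M,k\}$. Then $T\le\max\{8M,k\}$, so

$$\delta T\le8,\qquad\varepsilon^2kT/\delta^2\le8,\qquad T\le8\varepsilon^{-2/3}\le L/2.$$

Lemma 4 gives $B_{\rm path}\ge ck\delta^{-p}$. Maximizing over $\delta$ proves the lower bound in (4). The choice $\delta=\varepsilon\sqrt M$ has $k=1$ and proves the lower bound in (5).

**Theorem 1, upper bounds.** If $M$ exceeds a fixed constant, choose dyadic $N\asymp M$ so that the constructions make at most $M$ calls. Apply Proposition 1(a) with $\varepsilon/C$ in place of $\varepsilon$, and Proposition 2 with $\varepsilon/(C\lambda^2)$. The table for $\Psi$ shows that the first substitution costs a constant factor. The second costs a power of $\lambda$. For $d>2s$, use the path scheme for the endpoint too.

For bounded $M$, no calls are needed. The endpoint map can be stored with $C\varepsilon^{-p}$ bits. For the path, take $N=1$, so that $X(t,a)=a+tV(\theta_0,a)+D(t,a)$. Store $D$ as in Appendix A.5, and store $V(\theta_0,\cdot)$ with $C\varepsilon^{-p}\le C\Psi(\varepsilon,1)$ further bits. □

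**Theorem 2.** Lemma 4 with $k=1$, $\delta=1/M$ and dyadic $T\in[4M,8M)$ gives $B_{\rm end}\ge cM^pe^{-C\varepsilon^2M^3}$. Lemma 5 supplies the other term.

For the upper bound, apply Proposition 1(b) with $\varepsilon/C$ in place of $\varepsilon$ and dyadic $N\in(M/4,M/2]$. Then $(\varepsilon/C)^2N^3$ is bounded below by a fixed $K_0>0$.

Finally, let $M\ge C/\varepsilon$. If $L\le M$, run the teacher. Otherwise run Euler's method with a dyadic number of steps in $(M/2,M]$. This polygon and the teacher's are both within $O(1/M)$ of the exact flow. □

**Corollary 1.** For $p\ge2$, $\Psi=(\varepsilon\sqrt M)^{-p}$. For $p<2$, take $\delta=\min\{\varepsilon M,1/M\}$ in (3). This gives

$$\Psi(\varepsilon,M)\ge(\varepsilon\sqrt M)^{-p}\min\{\sqrt M,\ \varepsilon^{-1}M^{-3/2}\}^{2-p}.$$

The last factor grows as a positive power of $1/\varepsilon$ when $0<\mu<2/3$. □

**Corollary 2.** For the first line, apply Theorem 2 with $\varepsilon=c/M$ and with $\varepsilon=C/M$. For the second, put $r=B/M^p$ and $\varepsilon=AM^{-3/2}\sqrt{\log(1/r)}$. For each fixed $A>0$, Theorem 2 applies once $r$ is small and $M$ is large. If $A$ is sufficiently large, the upper bound in (6) is at most $C(M^pr^2+\log M)\le B$. If $A$ is sufficiently small, the lower bound is at least $cM^p\sqrt r>B$. □

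## E RELATED WORK AND ATTRIBUTION

**Path descriptions.** Anonymous (2027) and Guo (2027) introduce the teacher class and prove (1). They also realize their code as one time-conditioned network. Family (20) adapts their packing. We let the height and duration of the pulses vary separately, and we replace the packing count by a bound on sums that remain unresolved after the calls.

**Learned solvers.** Storing a correction to a base solver is the idea of Poli et al. (2020). Their error bound assumes that the correction has already been approximated to a given accuracy. Kim et al. (2026) prove a one-step obstruction for updates confined to the span of earlier velocities. Our bounds determine how large the stored correction must be, and apply to every decoder. Xun & Price (2026) prove query lower bounds for diffusion sampling, where the issue is dependence on dimension and the sampler has no stored description of the target.

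**Randomized integration.** The order $M^{-3/2}$ and the uncorrected rule (8) come from the work on randomized solvers cited in Section 1. Heinrich & Sindambiwe (1999) use the decay of sampling variance across spatial scales to approximate parametric integrals, and Daun & Heinrich (2014) treat parametric initial value problems. Lemma 2 uses the same variance reduction. Those works count the evaluations needed to build an approximation for all parameters. Here the encoder knows the field, and the costs are its message and the calls made for each input.

**Help bits and indexes.** Our model is a numerical analogue of a systematic data structure, which keeps a short index beside data that remain available for probing. Linear storage–probe trade-offs for exact prefix queries are known up to logarithmic factors (Gál & Miltersen, 2007; Golynski, 2007). Ben Basat et al. (2018) study approximate rank queries, and Garg et al. (2026) give recent lower-bound methods. Fixing the string and proving an exponentially small success probability, as in Lemma 4, is the standard link between help bits and direct products (Nisan et al., 1999).

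**Coding tools.** The expansion in Appendix A.3 is the hierarchical basis of sparse grids (Bungartz & Griebel, 2004). Allocating precision to its coefficients follows the practice of functional quantization (Luschgy & Pagès, 2002). The public list of schedules uses the argument of Newman (1991), and Heinrich et al. (2004) study the related question of how few random bits suffice for integration. The random-level estimator in Appendix B.2 is that of Rhee & Glynn (2015), used here to save storage.

To our knowledge, the joint laws (4)–(6) are new, as are the endpoint schemes that use polynomially fewer bits than any path scheme with the same number of calls.
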